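# HOW MUCH DRIFT DOES STABLE EXPLORATION NEED? A SHARP THRESHOLD AT ORDER 1/log x

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Q-learning on a countable state space converges when its exploration is stable. A recent exploration scheme relies on a given set of policies, one of which empties the system in linear time. We ask how strongly stabilizable a system must be when the agent has no such set. In a controlled queue, an agent that knows the right action at each state $x$ needs only a downward drift of order $1/x$. We show that an agent that must learn it needs order $1/\log x$. *(i)* For a birth–death queue with a hidden right action at each state, we find an exactly optimal strategy and an explicit constant $D_*$. With drift $D/\log x$, every strategy is transient if $D<D_*$, and stable exploration is possible if $D>D_*$. *(ii)* For general queues with bounded jumps, a model-free algorithm is stable whenever the drift is at least a large enough multiple of $1/\log x$.

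## 1 INTRODUCTION

A reinforcement learning agent that trains on a single trajectory must control the system while it learns. On an infinite state space, its mistakes can carry it to states it has never seen, where it makes further mistakes. Ayesta, Foss, Jonckheere and Puricelli [4] showed that this makes Q-learning unstable in a load balancing model.

The paper [2] proves that Q-learning converges on countable state spaces under the Robbins–Monro condition, which it calls *stable exploration*. It proposes to meet that condition by switching among a given set of policies $\Lambda$. This set must contain a policy from the class $\Theta(c)$, whose members reach the ground state from $x$ in time about $c|x|$. The authors ask whether less than $\Theta(c)$ would do. This suggests a question that does not depend on any particular algorithm. *If the agent must find a stabilizing action at each state by itself, how good does that action have to be?*

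When the right actions are known, this is Lamperti's problem [12], and the critical drift has order $1/x$. Work on unknown systems gives the agent additional help: a simulator in [16], a known stabilizing policy in [13; 14], or a parametric family with stability assumptions in [1]. The negative result of [4] concerns one algorithm. None of these works determines how much drift learning requires. A sharp limit in the same spirit is known in adaptive control [17], for the Lipschitz constant of an unknown scalar map.

We make two contributions.

*(i)* We solve the problem for a birth–death queue in which one of two actions, hidden separately at each state, has downward drift. Myopic play is optimal among all strategies (Theorem 3.1). The critical drift is $D_*/\log x$, where $D_*$ is given by an explicit Brownian formula. Above the threshold we also obtain the optimal tail exponent for the height of an excursion (Theorem 4.1).

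*(ii)* We give a model-free algorithm for any finite number of actions and any bounded jumps. It is stable whenever drift $C/\log x$ is available, for a suitable constant $C$ (Theorem 4.2).

Together, these results identify $1/\log x$ as the critical order. They also give convergence of Q-learning in systems where every class $\Theta(c)$ is empty (Corollary 4.1).

We borrow several ideas. The encoding of a walk by its upcrossing counts is classical [9] and is standard for excited random walks [11]. The closest models there are walks with site-based feedback [15] and walks whose excitation opposes the underlying drift [5]. In both, the local rule is prescribed, whereas we optimize over all strategies. A single state of our queue is Feldman's two-armed bandit [7], for which we use a theorem of Chen, Lin and Zhang [6]. A related small-gap limit of that bandit is studied in [10]. Our exponential test functions follow the quasi-potential method [8], and our algorithm uses the Exp3 update and its potential [3].

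Section 2 gives the model, Section 3 the optimal strategy, and Section 4 the threshold and the algorithm. Section 5 treats an example from [2]. The appendices contain the proofs.

## 2 Model description

### 2.1 MDPs and stable exploration

The state space is $\mathbb N=\{0,1,\dots\}$, the action set $\mathcal A$ is finite, and $X_0=0$. A *strategy* chooses $A_n$ from the past states and actions, possibly at random. It has no simulator and cannot reset the system. Rewards are a known function of the state with polynomial growth, such as $-x$.

Following [2], a strategy is *stable* if

$$\sum_{n\ge0}\frac{\mathbb 1(X_n=x,\,A_n=a)}{n+1}=\infty\qquad\text{for all }(x,a),\text{ a.s.}\tag{RM}$$

We use one result of [2], its Theorem 3.1. Suppose that jumps are bounded, that policies with full support give irreducible chains, and that the rewards and the initial table grow at most polynomially. Then, under (RM), discounted Q-learning with step size $1/(n+1)$ converges a.s. to $Q^*(x,a)$ at every pair $(x,a)$.

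**Remark 2.1.** Suppose the trajectory splits into i.i.d. cycles of finite mean length, and each pair $(x,a)$ occurs in a cycle with positive probability. By the law of large numbers, each pair then has a positive limiting frequency. Summation by parts gives (RM).

### 2.2 The queue with hidden labels

Let $\mathcal A=\{0,1\}$. Fix $\kappa>1$ and numbers $\delta_x\in(0,1/\kappa)$. Each state $x\ge1$ has a *label* $\sigma_x\in\{0,1\}$. From $0$ the process moves to $1$. From $x\ge1$ it makes a step $\xi=\pm1$ with

$$\mathbb E(\xi\mid x,a,\sigma)=\begin{cases}-\delta_x&\text{if }a=\sigma_x,\\ \kappa\delta_x&\text{if }a\ne\sigma_x.\end{cases}$$

The agent may know $\kappa$ and $(\delta_x)$, but not the labels. Under $\mathbb P$, the labels are independent fair bits.

**Assumption 2.1.** *As $x\to\infty$, $\delta_x\log x\to D\in[0,\infty)$ and $1/\delta_{x+1}-1/\delta_x\to0$.*

Examples are $\delta_x=D/\log x$ and $\delta_x=x^{-\beta}$ with $0<\beta<1$, for large $x$. The assumption implies $x\delta_x\to\infty$. The policy $a=\sigma_x$ is therefore always positive recurrent, by the usual birth–death criterion.

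## 3 Optimal exploration

The *myopic strategy* plays at $x$ the action with the larger posterior probability of being $\sigma_x$. It uses a fair coin for ties and at state $0$. The likelihood factorizes over states, so this rule uses only the observations made at $x$.

Consider the infinite sequence of steps produced by repeated myopic play at $x$. Let $F_x(z)$ be the number of up steps before the $z$-th down step, with $F_x(0)=0$. The functions $F_x$ are independent and nondecreasing. They define a Markov chain

$$Z_x=F_x(Z_{x-1}).$$

A general strategy can coordinate its choices across states, for instance by accepting a worse step in order to gain information. The next theorem shows that this never helps it return.

**Theorem 3.1.** *Let $1\le y\le h<\infty$ and $k\ge1$. For every strategy,*

$$\mathbb P\big(X\text{ makes }k\text{ steps from }y\text{ to }y-1\text{ before exceeding }h\big)\le\mathbb P(Z_h=0\mid Z_{y-1}=k).$$

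*Equality holds for the myopic strategy.*

The proof is in Appendix A. Let $H$ be the highest state visited before the first return to $0$. Taking $y=k=1$ shows that myopic play stochastically minimizes $H$. By symmetry, the law of its state process is the same for every labeling, so it is also minimax for each probability $\mathbb P(H>h)$.

## 4 The critical drift

### 4.1 The constant $D_*$

Put $\mu=(\kappa-1)/2$ and $\nu=(\kappa+1)/2$. Let $B$ be a standard Brownian motion and $M_t=\max_{s\le t}B_s$.

**Definition 4.1.** *Set*

$$\psi(\lambda,t)=e^{-\lambda\mu t-\nu^2t/2}\,\mathbb E\big[e^{\lambda B_t}\cosh(\nu M_t)\big],$$

$$D_*=D_*(\kappa)=\tfrac12\operatorname{Area}\{(\lambda,t)\in(0,\infty)^2:\psi(\lambda,t)<1\}.$$

Lemma B.2 shows that $0<D_*<\infty$.

### 4.2 The exact threshold

**Theorem 4.1.** *Impose Assumption 2.1.*

*(i) If $D<D_*$, then every strategy satisfies $X_n\to\infty$ a.s., for almost every labeling. In particular, (RM) fails.*

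*(ii) If $D>D_*$, consider the myopic strategy with its memory erased at each visit to $0$. For every labeling, it has finite mean return time and satisfies (RM). Moreover,*

$$\mathbb P(H>h)=\exp\big(-h^{\,1-D_*/D+o(1)}\big)\qquad\text{as }h\to\infty.$$

The proof is in Appendices B and C. The logarithm arises as follows. Learning a label takes about $\delta^{-2}$ visits. Until then the average drift at that state is upward, and afterwards it is downward. The crossing counts $Z_x$ therefore settle at order $\delta_x^{-2}$. A return to $0$ requires them to die out, which is a large deviation with probability about $e^{-D_*/\delta_x}$ per state. The threshold is the point at which these probabilities stop being summable.

**Remark 4.1.** Suppose an algorithm is invariant under renaming the actions separately at each state. Its state process then has the same law for every labeling. Part (i) therefore applies to it even when the same action is right everywhere. This covers tabular ε-greedy, softmax and count-based exploration, provided initialization and tie-breaking are symmetric.

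### 4.3 An algorithm for unknown models

Now consider any MDP on $\mathbb N$ with $K\ge2$ actions and jumps of size at most $\alpha\in\{1,2,\dots\}$. Assume that policies with full support give irreducible chains. Define the best available drift by

$$\delta(x)=\max_a\mathbb E(x-X_{n+1}\mid X_n=x,A_n=a).$$

The algorithm makes repeated attempts to reach $0$. In each attempt it guesses the actions on a short interval above its position, called the *lid*, and learns at the states below.

> **Algorithm 1.** Input: $\mathcal A$ and $\alpha$. Repeat the following cycle, which starts at $0$.
>
> 1. Draw $G\ge1$ with $\mathbb P(G=k)=2^{-k}$, and play $G$ uniformly random actions.
> 2. For $j=G+1,G+2,\dots$, while the current state $y$ is not $0$, run trial $j$:
>    - Draw $\ell$ uniformly from $\{1,\dots,\lceil\log j\rceil\}$. Assign an independent uniform action to each state of the lid $\{y+1,\dots,y+\ell\}$. For $1\le x\le y$, let $q_x$ be uniform on $\mathcal A$.
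>    - In the lid, play the assigned action.
>    - At $x\le y$, play $a\sim q_x$ and observe the increment $\xi$. Multiply $q_x(a)$ by $\exp\big(-\frac{\xi+\alpha}{2\alpha\ell\,q_x(a)}\big)$ and renormalize $q_x$.
>    - End the trial on hitting $0$, on exceeding $y+\ell$, or after $j^2$ steps.

**Theorem 4.2.** *There is a constant $C=C(\alpha,K)$ with the following property. Suppose that $\delta(x)>0$ for all $x\ge1$, and that $\delta(x)\ge C/\log x$ for all large $x$. Then the cycle length of Algorithm 1 has finite moments of all orders, and (RM) holds.*

The proof is in Appendix D. By Theorem 4.1(i), no algorithm has this guarantee for every $C>0$, even when $\alpha=1$ and $K=2$. The convergence theorem quoted in Section 2.1 gives the following consequence.

**Corollary 4.1.** *In the settings of Theorem 4.1(ii) and Theorem 4.2, Q-learning trained on the stated strategy converges a.s. to $Q^*$ at every state–action pair. In the setting of Theorem 4.1(i), every strategy updates each table entry only finitely often.*

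## 5 Example

The first two actions in the one-dimensional example of [2] move up with probabilities $0.65$ and $0.45$. They form our queue with $\kappa=3$ and $\delta_x=0.1$. Keep $\kappa=3$, but let the drift decay as $D/\log x$.

The birth–death formulas show that the best policy now takes mean time asymptotic to $x\log x/D$ to reach $0$ from $x$. Thus no policy belongs to any $\Theta(c)$. By Theorem 4.1, stable exploration remains possible while this emptying time stays below $x\log x/D_*$ by a constant factor, and becomes impossible when it exceeds that value by a constant factor.

To evaluate $D_*$, put $f(s)=se^{s^2/2}\,\mathbb P(B_1\le s)$. The reflection principle gives

$$\mathbb E\,e^{uB_1+vM_1}=\frac{2\,(f(u+v)-f(-u))}{2u+v}.$$

A coarse numerical evaluation, which no proof uses, gives $D_*(3)\approx0.07$.

## 6 Conclusion

There is a wide range of drifts, between the orders $1/x$ and $1/\log x$, in which a queue can be stabilized but no agent can learn to stabilize it online. For the queue with hidden labels, we have located the upper end of this range exactly. Two questions remain open: the critical case $D=D_*$, and the best constant in Theorem 4.2 over all unknown models.

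## A Proof of Theorem 3.1

We use the following result [6, Theorem 3.2 and Remark 5].

**Theorem A.1** ([6]). *Suppose two Bernoulli arms have success probabilities that are known up to their order, with any prior on the order. For all $n$ and $k$, myopic play maximizes the probability of at least $k$ successes in the first $n$ plays.*

By symmetry, the tie-breaking rule does not matter. For us, a success at a single state is a down step.

*Proof of Theorem 3.1.* Regard the event as winning a game, which is lost on exceeding $h$. Given the history, the labels are independent. Steps from states below $y$ leave the posteriors on $[y,h]$ unchanged, so we treat the process as waiting at $y$ during those steps.

A *configuration* consists of a position $x\in[y,h]$, the number $k\ge1$ of steps from $y$ to $y-1$ still required, and the posteriors on $[y,h]$. Let $v$ be the probability that myopic play wins from a configuration. Set $v=1$ after a win and $v=0$ after a loss. We claim that playing an arbitrary action once, and myopically afterwards, wins with probability at most $v$.

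Under either rule, the steps from each state can be generated in advance as an infinite stack. The stacks are independent, and only the law of the stack at $x$ differs between the two rules. Define $F_r$ from the stack at $r$, and put

$$z_{y-1}=k,\qquad z_r=F_r(z_{r-1})+\mathbb 1(r<x)\quad(y\le r\le h).$$

*The game is won if and only if $z_h=0$.* Suppose it is won. The last step from each visited state is then downward. Hence, if $z_{r-1}$ down steps are made from $r$, exactly $F_r(z_{r-1})$ up steps are made from $r$, and $z_r$ down steps are made from $r+1$. Induction from $r=y$ gives $z_h=0$.

Conversely, at most $F_r(z_{r-1})$ up steps are made from $r$ during the game. This is clear for $r=y$. If it holds for $r$, then $r+1$ cannot be visited after its $z_r$-th down step, and is never visited if $z_r=0$. So it holds for $r+1$. When $z_h=0$, there are thus finitely many up steps in total and none from $h$, and the game is won.

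Now condition on all stacks except the one at $x$. This fixes $z_{x-1}$, and $z_h$ becomes a nondecreasing function of $F_x(z_{x-1})$ that vanishes at $0$. Winning is therefore the event $\{F_x(z_{x-1})\le j\}$ for some $0\le j\le\infty$. For finite $j$, this says that at least $z_{x-1}$ of the first $z_{x-1}+j$ steps at $x$ are downward. Theorem A.1 proves the claim.

It follows that $v$, evaluated at the current configuration, is a bounded supermartingale under every strategy. The winning probability is at most its initial value, which is $\mathbb P(Z_h=0\mid Z_{y-1}=k)$. Myopic play attains this value, because the process a.s. does not stay below $y$ forever. □

## B Estimates for a single state

Consider one state with parameter $\delta$ and a fair label. Let $\xi_1,\xi_2,\dots$ be its steps under myopic play, put $S_n=\xi_1+\dots+\xi_n$, and write $F$ for $F_x$. Constants may depend on $\kappa$.

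Let $Y_t$ have the law of $\mu t-B_t$ under the density $e^{-\nu^2t/2}\cosh(\nu M_t)$. This density has mean one, since $M_t$ has the law of $|B_t|$. Thus $\psi(\lambda,t)=\mathbb Ee^{-\lambda Y_t}$.

**Lemma B.1.** *Let $\delta\to0$ and $b/\delta\to1$.*

*(a) Fix $\lambda>0$. Then $\mathbb Ee^{\lambda b|F(z)-z|}$ stays bounded as long as $zb^2$ does. Uniformly in $z\ge1$,*

$$\mathbb Ee^{-\lambda b(F(z)-z)}\ge\exp\{zb^2(\lambda^2-2\kappa\lambda+o(1))\}.$$

*(b) There is $C_0>0$ such that $\mathbb EF(z)\le(1-\delta)z+C_0/\delta$ for all $z$ and all small $\delta$.*

*(c) If $n\delta^2\to t>0$, then $\delta S_n\Rightarrow Y_t$. If $2z\delta^2\to t>0$, then $\delta(F(z)-z)\Rightarrow Y_t$.*

*Proof.* (a) Each step has conditional mean in $[-\delta,\kappa\delta]$. Hence $F(z)$ lies stochastically between $N_{-\delta}(z)$ and $N_{\kappa\delta}(z)$, where $N_m(z)$ is the same count for i.i.d. steps of mean $m$. That count is a sum of $z$ independent geometric variables. For small $s$ and $m$,

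$$\mathbb Ee^{-s(N_m(z)-z)}=\left(\frac{(1-m)e^s}{2-(1+m)e^{-s}}\right)^{z}=\exp\{z(s^2-2ms+O(|s|^3+|m|^3))\}.$$

Take $s=\pm\lambda b$.

For (b) and (c), write $f_+(\xi)=(1-\delta\xi)/2$ and $f_-(\xi)=(1+\kappa\delta\xi)/2$ for the step laws of the right and wrong actions. Put

$$g=\log(f_+/f_-),\qquad\rho=\sum_{\xi=\pm1}\sqrt{f_+(\xi)f_-(\xi)}.$$

Under $\mathbb Q$, let the steps be i.i.d. with law $\sqrt{f_+f_-}/\rho$. Taylor expansion gives

$$\rho=1-\tfrac12\nu^2\delta^2+O(\delta^3),\quad\mathbb E_{\mathbb Q}\xi=\mu\delta+O(\delta^2),\quad g(\xi)=-2\nu\delta(\xi-\mu\delta)+O(\delta^3).\tag{1}$$

Let $R_n$ be the absolute value of the posterior log-odds after $n$ plays. Since the favored action is played, $R_0=0$ and $R_{n+1}=|R_n+g(\xi_{n+1})|$. Whatever the tie-breaking coins, the likelihoods of the two labels have product $\prod_i f_+(\xi_i)f_-(\xi_i)$ and ratio $e^{\pm R_n}$. Averaging the two likelihoods gives

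$$\mathbb P(\xi_1,\dots,\xi_n)=\rho^n\cosh(R_n/2)\,\mathbb Q(\xi_1,\dots,\xi_n).\tag{2}$$

In the same way, play $n+1$ is wrong with probability $\frac12\rho^n\mathbb E_{\mathbb Q}e^{-R_n/2}\le\rho^n/2$.

(b) The expected total number of wrong plays is therefore $O(\delta^{-2})$. The time $N=z+F(z)$ of the $z$-th down step is a stopping time with finite mean, and $S_N=F(z)-z$. Optional stopping yields

$$\mathbb EF(z)-z\le-\delta\,\mathbb EN+(\kappa+1)\delta\cdot O(\delta^{-2})\le-\delta z+C_0/\delta.$$

(c) Put $\Gamma_n=\sum_{i\le n}g(\xi_i)$ and $\widetilde R_n=\Gamma_n-\min_{0\le i\le n}\Gamma_i$. Then $\widetilde R_{n+1}=(\widetilde R_n+g(\xi_{n+1}))^+$, and induction gives $0\le R_n-\widetilde R_n\le\max|g|=O(\delta)$. By (1) and Donsker's theorem, under $\mathbb Q$,

$$(\delta S_n,R_n/2)\Rightarrow\Big(\mu t-B_t,\ \nu\big(B_t-\min_{s\le t}B_s\big)\Big).$$

By time reversal, the limit has the law of $(\mu t-B_t,\nu M_t)$. Also $\rho^n\to e^{-\nu^2t/2}$. The densities in (2) and their limit are nonnegative and have mean one, so the densities are uniformly integrable. Hence $\delta S_n\Rightarrow Y_t$ under $\mathbb P$.

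Finally, $\{F(z)-z\le k\}=\{S_{2z+k}\le k\}$ for $k\ge-z$. Take $k=\lfloor s/\delta\rfloor$ for fixed real $s$, and use that $Y_t$ has a density. □

**Lemma B.2.** *There is a continuous function $\lambda_*:(0,\infty)\to[0,2\kappa]$ such that $\psi(\lambda,t)<1$ for $0<\lambda<\lambda_*(t)$ and $\psi(\lambda,t)>1$ for $\lambda>\lambda_*(t)$. It is positive exactly on an interval $(0,t_*)$, where $0<t_*<\infty$. In particular,*

$$D_*=\tfrac12\int_0^{t_*}\lambda_*(t)\,dt\in(0,\infty).$$

*Proof.* The function $\psi$ is jointly continuous and strictly convex in $\lambda$, with $\psi(0,t)=1$. Parts (a) and (c) of Lemma B.1 give $\psi(\lambda,t)\ge e^{t(\lambda^2-2\kappa\lambda)/2}$ for $\lambda>0$. This proves that $\lambda_*$ exists and is at most $2\kappa$. The strict inequalities on either side give its continuity. Moreover, $\lambda_*(t)>0$ exactly when $\mathbb EY_t>0$.

The posterior probability $\pi_n$ of a given label is a martingale. By Jensen's inequality, the error probability $\mathbb E\min(\pi_n,1-\pi_n)$ is nonincreasing. So $\mathbb ES_n$ is concave in $n$. Since $\delta S_n$ has bounded second moment when $n\delta^2$ is bounded, part (c) shows that $\mathbb EY_t$ is concave in $t$.

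As $t\to0$,

$$\mathbb EY_t=\mu t-e^{-\nu^2t/2}\,\mathbb E[B_t(\cosh(\nu M_t)-1)]=\mu t+O(t^{3/2}).$$

Passing to the limit in part (b) gives $\mathbb EY_t\le C_0-t/2$. Thus $\mathbb EY_t$ is positive exactly on a bounded, nonempty interval $(0,t_*)$. □

**Lemma B.3.** *Let $u\in C^1(\mathbb R)$ have bounded derivative, and put $V(z)=\exp\{-u(2b^2z)/(2b)\}$. As $\delta\to0$ and $b/\delta\to1$,*

$$\frac{\mathbb EV(F(z))}{V(z)}=\psi(u'(t),t)+o(1),\qquad t=2b^2z,$$

*uniformly for $t$ in compact subsets of $(0,\infty)$.*

*Proof.* It suffices to treat sequences along which $t$ has a positive limit. By the mean value theorem,

$$V(F(z))/V(z)=\exp\{-u'(\tilde t)\,b(F(z)-z)\},\qquad|\tilde t-t|\le2b^2|F(z)-z|.$$

Lemma B.1(c) gives convergence in law, and Lemma B.1(a) gives uniform integrability. □

## C Proof of Theorem 4.1

We bound the survival probability of $Z$ from both sides.

**Claim C.1.** *Fix $0<J<D_*$ and put $\varepsilon_x=e^{-J/\delta_x}$. There are positive integers $k_y$ such that, for all large $y$ and all $h\ge y$,*

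$$\mathbb P(Z_h>0\mid Z_y=k_y)\ge\prod_{x=y}^h(1-\varepsilon_x).$$

*Proof.* Choose $0<t_0<t_1<t_*$ and $0<\theta<1$ with $\theta\int_{t_0}^{t_1}\lambda_*>2J$. Define $u$ by $u(t_0)=0$ and $u'=\theta\lambda_*$ on $[t_0,t_1]$, and extend it linearly to a $C^1$ function. It is strictly increasing, $u(t_1)>2J$, and $\psi(u'(t),t)<1$ on a neighborhood of $[t_0,t_1]$. Put

$$V_x(z)=\exp\left\{-\frac{u(2\delta_x^2z)}{2\delta_x}\right\},\qquad W_x=(1-V_x)^+,\qquad k_x=\left\lfloor\frac{t_1}{2\delta_x^2}\right\rfloor.$$

Assumption 2.1 gives $\delta_x/\delta_{x-1}\to1$. Hence both $V_x(k_x)$ and $V_{x-1}(k_{x-1})$ are at most $\varepsilon_x$ for large $x$.

The derivative of $s\mapsto s\,u(2z/s^2)$ is $u(t)-2tu'(t)$, where $t=2z/s^2$. It is bounded when $t$ is bounded. Since $1/\delta_x-1/\delta_{x-1}\to0$, we obtain

$$V_x(z)/V_{x-1}(z)\to1\quad\text{uniformly for }0\le z\le k_{x-1}.\tag{3}$$

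We show that, for large $x$ and every $z$,

$$\mathbb EW_x(F_x(z))\ge(1-\varepsilon_x)W_{x-1}(z).\tag{4}$$

There are three cases.

- If $2\delta_{x-1}^2z\le t_0$, the right side is zero.
- If $t_0<2\delta_{x-1}^2z\le t_1$, Lemma B.3 and (3) give $\mathbb EV_x(F_x(z))\le V_{x-1}(z)$. So the left side is at least $W_{x-1}(z)$.
- If $z>k_{x-1}$, monotonicity and the second case give $\mathbb EV_x(F_x(z))\le\mathbb EV_x(F_x(k_{x-1}))\le\varepsilon_x$. So the left side is at least $1-\varepsilon_x$.

Now iterate (4), using $W_y(k_y)\ge1-\varepsilon_y$ and $W_h(z)\le\mathbb 1(z>0)$. □

**Claim C.2.** *Suppose $D_*<J<D$ and $Z_0=1$. Then*

$$\mathbb EZ_h\le\exp\big(-h^{\,1-J/D+o(1)}\big).$$

*Proof.* Put $b=D/\log h$, so that $\delta_x/b\to1$ uniformly for $h/2\le x\le h$. A *block* consists of $L=\lceil b^{-4}\rceil$ consecutive transitions of $Z$ within this range. Write $z$ for the value entering a block and $Z'$ for the value leaving it. Throughout, $h$ is large.

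Lemma B.1(b) gives $\mathbb EF_x(z)\le(1-b/2)z+2C_0/b$. Iterating over a block,

$$\mathbb EZ'\le z/2+m,\qquad m:=4C_0/b^2.\tag{5}$$

*Step 1: extinction within one block.* We prove that

$$\mathbb P(Z'=0)\ge p:=e^{-J/b}=h^{-J/D}\qquad\text{for }z\le4m.\tag{6}$$

Set $t_1=32C_0$, $t_2=t_1+1$ and $\bar\lambda=2\kappa+1$. Recall that $\lambda_*$ is continuous, is at most $2\kappa$, and has integral $2D_*<2J$. We can therefore choose $t_0\in(0,t_1)$ and $u\in C^1(\mathbb R)$ with

$$u(0)=0,\qquad u(t_1)<2J,\qquad\lambda_*<u'\le\bar\lambda\ \text{ on }(0,\infty),\qquad u'=\bar\lambda\ \text{ on }(-\infty,t_0].$$

Let $V$ be as in Lemma B.3. Then

$$\mathbb EV(F_x(z))\ge(1+b^2)V(z)\qquad\text{whenever }0<t=2b^2z\le t_2.\tag{7}$$

For $t\in[t_0,t_2]$, this follows from Lemmas B.2 and B.3. For $t\le t_0$, we have $u(t')-u(t)\le\bar\lambda(t'-t)$ for all $t'$. Lemma B.1(a) then gives

$$\frac{\mathbb EV(F_x(z))}{V(z)}\ge\mathbb Ee^{-\bar\lambda b(F_x(z)-z)}\ge e^{zb^2(\bar\lambda+o(1))}\ge1+b^2.$$

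Stop the chain when it hits $0$, when it exceeds $t_2/(2b^2)$, or at the end of the block. By (7), $V$ discounted by the factor $1+b^2$ at each transition is a bounded submartingale up to that time. For $z\le4m$ we have $2b^2z\le t_1$, so optional stopping gives

$$e^{-u(t_1)/(2b)}\le V(z)\le\mathbb P(Z'=0)+e^{-u(t_2)/(2b)}+(1+b^2)^{-L}.$$

The last two terms are negligible compared with the left side. Since $u(t_1)<2J$, this proves (6).

*Step 2: iteration over blocks.* Put $\eta=p/(2m)$ and $U(z)=\mathbb 1(z>0)+\eta z$. If $1\le z\le4m$, then (5) and (6) give

$$\mathbb EU(Z')\le1-p/2+\eta z/2\le(1-p/2)U(z).$$

If $z>4m$, then $\eta z>2p$, and (5) gives

$$\mathbb EU(Z')\le1+\tfrac34\eta z\le(1-p/6)U(z).$$

Since $0$ is absorbing, $\mathbb EU(Z')\le(1-p/6)U(z)$ for all $z$.

Each $\mathbb EZ_x$ is finite, by the geometric comparison in the proof of Lemma B.1(a). Lemma B.1(b) then gives $\mathbb EZ_x=O(x\log x)$. Applying the contraction to $\lfloor h/(2L)\rfloor$ consecutive blocks ending at $h$, we get

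$$\mathbb EZ_h\le\big(\eta^{-1}+O(h\log h)\big)\exp\left\{-\frac p6\left\lfloor\frac h{2L}\right\rfloor\right\}.$$

The prefactor is polynomial in $h$, and $L=O(\log^4h)$. The claim follows. □

*Proof of Theorem 4.1.* (i) Choose $D<J<D_*$, so that $\sum_x\varepsilon_x<\infty$. Apply Theorem 3.1 and Claim C.1, and let $h\to\infty$. For every strategy,

$$\mathbb P(X\text{ makes at least }k_y\text{ steps from }y+1\text{ to }y)\le\sum_{x\ge y}\varepsilon_x\xrightarrow[y\to\infty]{}0.$$

If $X_n\not\to\infty$, some state is visited infinitely often. At any fixed state, each possible step has probability bounded below, whatever the action. By the conditional Borel–Cantelli lemma, every edge is then a.s. crossed infinitely often in both directions. Hence $\mathbb P(X_n\not\to\infty)=0$. Fubini's theorem gives the statement for almost every labeling.

(ii) The law of the myopic state process does not depend on the labeling, so we may work under $\mathbb P$. Take $Z_0=1$. By the stack representation in Appendix A, an excursion has length at most $2\sum_xZ_x$. This has finite mean by Claim C.2. Erasing the memory makes the excursions i.i.d. for each fixed labeling. The first action at each state is a fair coin, so every pair $(x,a)$ occurs with positive probability. Remark 2.1 gives (RM).

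Finally, $\mathbb P(H>h)=\mathbb P(Z_h>0)$. Claim C.2 with $J\downarrow D_*$ gives the upper bound on this probability. For the lower bound, fix $0<J<D_*$ and a large $y$. The event $\{Z_y=k_y\}$ has positive probability, so Claim C.1 gives

$$\mathbb P(Z_h>0)\ge\exp\big(-h^{\,1-J/D+o(1)}\big).$$

Let $J\uparrow D_*$. □

## D Proof of Theorem 4.2

In this appendix, implied constants depend only on $\alpha$ and $K$.

**Lemma D.1.** *There is $C_1=C_1(\alpha,K)\ge1$ with the following property. Consider a trial from $y\ge1$ with $\ell\ge2\alpha K$ and no time limit. Suppose that*

$$\delta(x)\ge\delta:=2\alpha K/\ell\qquad\text{for }1\le x\le y+\ell.$$

*Then the trial hits $0$ within $C_1y\ell^3$ steps with probability at least $e^{-C_1\ell}$.*

*Proof.* Let $a_x$ be an action attaining $\delta(x)$. With probability $K^{-\ell}$, every state $x$ in the lid is assigned $a_x$. Condition on this event, and call the resulting law $P$.

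*Step 1: visits to the lid.* The process enters the lid at a state at most $y+\alpha$. It leaves either downward, to a state at least $y+1-\alpha$, or upward, to a state at least $y+\ell+1$. In between, $X_n+\delta n$ is a supermartingale. By optional stopping, the upward exit has probability at most $2\alpha/\ell\le1/2$, and the visit has mean duration at most $2\alpha/\delta$.

Define a second law $\widetilde P$ by conditioning each lid visit, separately, to exit downward. Under $\widetilde P$, each visit has mean duration at most $4\alpha/\delta$, and the trial can end only at $0$. For any trajectory $\omega$ that ends at $0$ and contains $N$ lid visits,

$$P(\omega)\ge(1-2\alpha/\ell)^N\,\widetilde P(\omega).\tag{8}$$

*Step 2: steps below the lid.* For $1\le x\le y$, put

$$\phi_x=2\alpha\ell\log\frac1{q_x(a_x)}\ge0.$$

Its initial value is $\bar\phi=2\alpha\ell\log K$. Suppose action $a$ is played at $x$ and produces increment $\xi$. The inequalities $e^{-s}\le1-s+s^2/2$ for $s\ge0$ and $\log(1+s)\le s$ give

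$$\Delta\phi_x\le\frac{(\xi+\alpha)\mathbb 1(a=a_x)}{q_x(a)}-(\xi+\alpha)+\frac{\alpha}{\ell\,q_x(a)}.$$

Taking the expectation given the past,

$$\mathbb E(\xi+\Delta\phi_x)\le-\delta+\alpha K/\ell=-\delta/2.\tag{9}$$

*Step 3: the number of lid visits.* Work under $\widetilde P$, and count each lid visit as a single move. Put $\theta=\delta/(2\alpha^2)$ and

$$\Phi=e^{\theta(X-y)}+\theta\sum_{x=1}^ye^{\theta(x-y)}\phi_x\ge0.$$

Since $\theta/(1-e^{-\theta})\le2$, its initial value is at most $1+2\bar\phi=O(\ell)$, uniformly in $y$.

We have $e^{\theta\xi}\le1+\theta\xi+\theta^2\alpha^2$. So (9) shows that a step from $x\le y$ does not increase $\Phi$ in conditional mean. A lid visit starts at or above $y+1$ and ends at or below $y$, so it decreases $\Phi$ by at least $\theta$. Therefore

$$\widetilde EN\le(1+2\bar\phi)/\theta=O(\ell^2).$$

*Step 4: duration.* By (9), the nonnegative quantity $X+\sum_{x=1}^y\phi_x$ decreases in conditional mean by at least $\delta/2$ at each step from below the lid. It also decreases over each lid visit. The expected number of steps from below the lid is thus at most $2y(1+\bar\phi)/\delta=O(y\ell^2)$. Lid visits contribute $O(\ell^3)$ further steps in expectation.

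By Markov's inequality, there is $C'$ such that, with $\widetilde P$-probability at least $1/2$, the trial ends within $C'y\ell^3$ steps and $N\le C'\ell^2$. By (8), the probability in the lemma is at least

$$\tfrac12K^{-\ell}(1-2\alpha/\ell)^{C'\ell^2}\ge e^{-C_1\ell}$$

for a large enough $C_1\ge C'$. □

*Proof of Theorem 4.2.* Take $C=16\alpha KC_1$. Trial $j$ starts at a state $y\le j(\alpha+\lceil\log j\rceil)$. For large $j$, the hypotheses give $\delta(x)\ge C/(2\log j)$ for all $1\le x\le j^2$.

With probability $1/\lceil\log j\rceil$, the trial draws $\ell=\lceil(\log j)/(4C_1)\rceil$. For large $j$, this value satisfies the hypotheses of Lemma D.1, and $C_1y\ell^3\le j^2$. Whatever the past, trial $j$ therefore reaches $0$ with probability at least

$$\frac{e^{-C_1}j^{-1/4}}{\lceil\log j\rceil}\ge j^{-1/2}.$$

Let $T$ be the index of the last trial in a cycle, with $T=G$ if no trial is needed. For large $j$,

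$$\mathbb P(T>2j)\le\mathbb P(G\ge j)+\big(1-(2j)^{-1/2}\big)^j\le2^{1-j}+e^{-\sqrt{j/2}}.$$

The cycle has length at most $T+T^3$, so all its moments are finite. The cycles are i.i.d. By irreducibility, their initial random steps contain any given pair $(x,a)$ with positive probability. Remark 2.1 gives (RM). □
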